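# The Number of Evaluation Points in a Single-valued Homotopy for Lipschitz Quasi-monotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Li asked whether their homotopy solution mapping for quasi-monotone complementarity problems is single-valued and continuous. We show that it need not be single-valued, and we study the cost of repairing this by changing the homotopy. Consider a continuous system of equations, with arbitrary auxiliary unknowns and locally bounded solutions, in which the mapping $f$ enters through its values at $k$ points. Suppose that for every normalized, strictly feasible, $L$-Lipschitz quasi-monotone $f$ on $R^n$, where $L\ge1$, the system yields one point, or merely a nonempty connected set, with residual at most $\varepsilon<1/(4n)$. We prove that $k>(L/(96n^2\varepsilon))^n$, whereas $k=1$ suffices for monotone problems. For each fixed $n\ge3$ this order is sharp: we construct a square system with $O((L/\varepsilon)^n)$ evaluation points and exactly one solution. For $n=2$ the construction loses a logarithmic factor. For systems of nonzero degree, we also bound $k$ from below when several components are allowed.

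**Keywords:** Complementarity problems, quasi-monotone mappings, homotopy methods, topological degree, lower bounds.

## 1. Introduction

We write $\|\cdot\|$ for the Euclidean norm, $e$ for the vector of ones, $K=R^n_+$, and $[t]_+=\max\{0,t\}$. The closed ball with center $p$ and radius $\delta$ is $B(p,\delta)$, and $\Pi_C$ is the projection onto a closed convex set $C$. The minimum of two vectors is taken componentwise.

For a continuous $f:R^n\to R^n$, the complementarity problem NCP($f$) asks for a vector $x$ with

$$x\ge0,\qquad f(x)\ge0,\qquad x^Tf(x)=0 .$$

Its solutions are the zeros of the residual $r(x)=\|\min\{x,f(x)\}\|$. The mapping $f$ is *quasi-monotone* if the inequalities $f(x)^T(y-x)>0$ and $f(y)^T(x-y)>0$ never hold together. The problem is *strictly feasible* if $f(u)>0$ for some $u>0$.

Given $(x^0,y^0)>0$ and $\mu\in(0,1)$, Zhao and Li [14] studied the set $\mathcal T(\mu)$ of pairs $(x,y)>0$ such that

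$$y=\mu f(x)+(1-\mu)y^0,\qquad x_iy_i=(1-\mu)x_i^0y_i^0\quad(i=1,\dots,n).\tag{1}$$

For strictly feasible quasi-monotone problems satisfying a properness condition, they proved by a degree argument that $\mathcal T(\mu)$ is nonempty and stays bounded as $\mu\to1$. They left open whether $\mathcal T$ is single-valued and continuous, and they suggested applying their method to other homotopies. Many other homotopies are available [5, 6, 12, 13]. For monotone $f$, system (1) has at most one solution, because the mapping with components $\mu f_i(x)-(1-\mu)x_i^0y_i^0/x_i$ is strictly monotone. Generalized monotonicity, on the other hand, can be lost when a regularizing term is added [11].

A counterexample for (1) would leave open the possibility that a better homotopy is single-valued. We therefore consider all continuous systems that involve finitely many values of $f$. We call the points at which $f$ is evaluated *nodes*. They may themselves be unknowns of the system. System (1) has one node.

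For $L\ge1$, let $Q_L$ be the class of $L$-Lipschitz quasi-monotone mappings $f:R^n\to R^n$ for which some $u$ satisfies

$$u>0,\qquad f(u)>0,\qquad u^Tf(u)\le\min_i f_i(u).\tag{2}$$

The last inequality fixes the unit of length, and it implies $e^Tu\le1$. Any strictly feasible problem satisfies (2) after $f(x)$ is replaced by $f(Rx)$ with $R$ large.

Our results concern systems whose solutions are bounded along paths in $Q_L$ and have residual at most $\varepsilon<1/(4n)$ for every $f\in Q_L$. In the following summary, $n$ and $N$ are fixed.

(R$_1$) If the set of $x$-parts of the solutions is always nonempty and connected, then the number of nodes is at least of order $(L/\varepsilon)^n$.

(R$_2$) If the system is square, has nonzero degree, and this set always has at most $N$ components, then the number of nodes is at least of order $(L/\varepsilon)^{\gamma_N}$, where

$$\gamma_N=\frac{n^N}{n^N-(n-1)^N}.$$

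(R$_3$) For $n\ge3$, there is a square system with $O((L/\varepsilon)^n)$ nodes and exactly one solution. Such systems can be chosen so that the $x$-part traces a continuous path from any prescribed $x^0\ge0$.

Result (R$_1$) also separates quasi-monotone from pseudo-monotone problems. For the latter, the one-node equation $\min\{x,f(x)\}=0$ has a convex solution set [3].

The lower bounds measure the cost of uniqueness, and they differ from lower bounds for finding a solution, such as those for Brouwer fixed points [4]. Indeed, our examples have Minty solutions, and Lipschitz variational inequalities with this property can be solved approximately at a cost polynomial in $n$ and $\log(1/\varepsilon)$ [1]. Our question is closer in spirit to the study of branching in zero-finding algorithms [8, 10]. Hiding a perturbation where a function is not inspected is a standard device. For $N=1$, our use of it parallels the block-sensitivity bound on certificates [7]. The balancing of nested scales for $N>1$ resembles the analysis of algorithms with few rounds in [2], where the exponent is different.

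Section 2 proves (R$_1$) and (R$_2$) and answers the question of [14]. Section 3 proves (R$_3$), and Section 4 lists what remains open.

## 2. Lower bounds on the number of nodes

We begin with the class of systems and the facts about degree that we need.

**Definition 2.1.** For $k\ge1$, a *$k$-node equation* is a system

$$\Phi\big(\zeta,f(z^1),\dots,f(z^k)\big)=0,\qquad \zeta=(x,z^1,\dots,z^k,\eta)\in R^d,\tag{3}$$

where $x,z^i\in R^n$, the vector $\eta$ contains any further unknowns, and $\Phi:R^d\times R^{nk}\to R^{d'}$ is continuous and independent of $f$. Let $S(f)$ be the set of $x$-parts of its solutions.

The equation has *accuracy* $\varepsilon$ if $r\le\varepsilon$ on $S(f)$ for every $f\in Q_L$. It is *bounded* if, for every path $(f_t)_{t\in[0,1]}$ in $Q_L$ with $f_t(x)$ jointly continuous, the solutions $\zeta$ for all $t$ lie in one bounded set.

The function $\Phi$ may depend in any way on $n$, $L$, $\varepsilon$ and a starting point. A homotopy is a family of such equations indexed by $\mu$.

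**Lemma 2.1.** [9] *Let $O\subset R^d$ be bounded and open, and let $G:\overline O\times[0,1]\to R^d$ be continuous with no zero on $\partial O\times[0,1]$. Then $\deg(G(\cdot,t),O,0)$ is independent of $t$. If it is nonzero, $G(\cdot,t)$ has a zero in $O$. The degree is unchanged when $O$ is replaced by an open subset containing all zeros of $G(\cdot,t)$.*

We consider bounded equations satisfying one of two conditions. The first holds for single-valued homotopies. The second is what a degree proof of existence provides.

**Condition 2.1.** For every $f\in Q_L$, the set $S(f)$ is nonempty and connected.

**Condition 2.2.** We have $d'=d$, and for every $f\in Q_L$ the left side of (3) has nonzero degree on all sufficiently large balls.

We next describe the examples. A *profile* is an $L$-Lipschitz function $\psi:R\to R_+$ that vanishes on $(-\infty,0]$. For a ball $A=B(c,a)$ with $a>0$, put

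$$g_{A,\psi}(x)=\psi(\|x-c\|-a)\frac{x-c}{\|x-c\|},\qquad g_{A,\psi}(c)=0 .$$

Let $A^*=B(e/(2n),1/(4n))$.

**Definition 2.2.** A *test mapping* is a sum $f=\sum_{l=0}^m g_{A_l,\psi_l}$, with $A_l=B(c^l,a_l)$, such that

(a) $A_0\subseteq A^*$, $\psi_0>0$ on $(0,\infty)$, and $\liminf_{s\to\infty}\psi_0(s)>0$;

(b) for $l\ge1$, the profile $\psi_l$ vanishes outside an interval $(0,\tau_l)$, and $B(c^l,a_l+\tau_l)\subseteq A_{l-1}$.

The terms with $l\ge1$ are *walls*, and $A_m$ is the *innermost ball*. An *$\varepsilon$-wall* is a wall with $\tau_l=4\varepsilon/L$ whose profile is $C^\infty$ and satisfies $\psi_l(\tau_l/2)>\varepsilon$. Its *ridge* is the sphere $\|x-c^l\|=a_l+\tau_l/2$.

Such profiles exist because the tent of slope $L$ over $[0,4\varepsilon/L]$ has height $2\varepsilon$.

**Lemma 2.2.** *Every test mapping belongs to $Q_L$, satisfies $x^Tf(x)\to\infty$ as $\|x\|\to\infty$, and obeys*

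$$r(x)\ge\min\{1/(4n),\|f(x)\|\}\qquad\text{for all }x\in R^n.\tag{4}$$

*Proof.* Consider one term $g=g_{A,\psi}$. Let $x,x'$ have distances $s,s'$ from $c$ and subtend the angle $\varphi$ there. With $b=\psi(s-a)\le Ls$ and $b'=\psi(s'-a)\le Ls'$, we have

$$\|g(x)-g(x')\|^2=(b-b')^2+2bb'(1-\cos\varphi)\le L^2\|x-x'\|^2 .$$

The terms of $f$ are nonzero on disjoint open sets. A segment joining two of these sets contains a point where both terms vanish. Hence $f$ is $L$-Lipschitz.

Suppose $f(x)\ne0$ and $f(y)\ne0$. The supports are nested, so after exchanging $x$ and $y$ if necessary, there is an $l$ such that $f(x)$ is a positive multiple of $x-c^l$ and $\|y-c^l\|\le\|x-c^l\|$. Then $f(x)^T(y-x)\le0$. Thus $f$ is quasi-monotone.

On $A^*$ we have $x\ge e/(4n)$ and $e^Tx\le3/4$. Choose $t>0$ so that $u=c^0+te$ has $e^Tu=1$. Then $u\notin A^*$, so $f(u)$ is a positive multiple of $e$, and (2) holds. The growth of $x^Tf(x)$ follows from (a).

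To prove (4), we may assume $f(x)=\lambda(x-c)$ with $\lambda>0$ and $c\ge e/(4n)$. If $x_i\le c_i$, then $f_i(x)\le0$, so $|\min\{x_i,f_i(x)\}|\ge|f_i(x)|$. If $x_i>c_i$, then $\min\{x_i,f_i(x)\}\ge\min\{1/(4n),|f_i(x)|\}$. Together these give (4). □

In particular, test mappings satisfy the properness Conditions 3.1 and 3.2 of [14], and hence all hypotheses of Theorem 3.1 there.

In the next two lemmas, (3) is a bounded equation of accuracy $\varepsilon\in(0,1/(4n))$ that satisfies Condition 2.1 or Condition 2.2. By (4), $S(f)$ does not meet the ridge of any $\varepsilon$-wall of $f$.

**Lemma 2.3.** *If the innermost wall of a test mapping $f$ is an $\varepsilon$-wall, then $S(f)$ has a point inside its ridge.*

*Proof.* Let $U$ be the open ball bounded by the ridge. We deform $f$ in three stages.

1. Scale the walls $1,\dots,m-1$ down to zero.
2. Move the center and radius of $A_0$ linearly to those of $B(c^m,a_m+\tau_m)$. The mapping is now $g_{A_m,\psi}$, with $\psi(s)=\psi_m(s)+\psi_0(s-\tau_m)$.
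3. Move $\psi$ linearly to the profile $L[s]_+$.

This gives a path of test mappings $f_t$ with $f_0=f$ and $\|f_t\|>\varepsilon$ on $\partial U$. Also $\|f_1\|\ge2\varepsilon$ outside $U$. By (4),

$$S(f_t)\cap\partial U=\emptyset\quad(0\le t\le1),\qquad S(f_1)\subseteq U .$$

Under Condition 2.1, each $S(f_t)$ lies either in $U$ or outside $\overline U$. Boundedness and the continuity of $\Phi$ show that both corresponding sets of parameters $t$ are closed. The first contains $1$, so it is all of $[0,1]$.

Under Condition 2.2, let $O=\{\zeta:\|\zeta\|<R,\ x\in U\}$ with $R$ large. There is no solution on $\partial O$ for any $t$, and $O$ contains all solutions for $t=1$. By Lemma 2.1, $O$ contains a solution for $t=0$. □

A new wall therefore forces a solution inside its ridge. An old solution survives if the new wall avoids its nodes. We now use these two facts alternately.

**Lemma 2.4.** *Let a ball $A$ of radius $a$ lie in the innermost ball of a test mapping. Suppose that $N\ge1$ and*

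$$(6n)^N(Nk)^{1/\gamma_N}\,\frac{4\varepsilon}{L}\le a.\tag{5}$$

*Then $N$ nested $\varepsilon$-walls can be added inside $A$ so that, for the resulting test mapping $f$, the set $S(f)$ contains $N+1$ points, any two of which are separated by one of the new ridges.*

*Proof.* Put $\tau=4\varepsilon/L$, $q=Nk$ and $\beta=1-1/n$, with $\beta^0=1$. Then $1/\gamma_N=1-\beta^N$. Define integers

$$b_0=1,\qquad s_i=\lfloor q^{\beta^i/n}\rfloor+2,\qquad b_{i+1}=2ns_ib_i .$$

Since $q^{\beta^i/n}<s_i-1$ and $s_i\le3q^{\beta^i/n}$, induction gives

$$q^{1-\beta^i}\le b_i\le(6n)^iq^{1-\beta^i},\qquad (s_i^n-1)b_i>q.\tag{6}$$

In particular, $b_N\tau\le a$ by (5).

Choose a solution for the initial mapping, with $x$-part $x^1$, and call $A$ the available ball. We perform stages $l=1,\dots,N$, writing $i=N-l$. At the start of stage $l$ we have $l$ recorded solutions, with $x$-parts $x^1,\dots,x^l$ and at most $q$ nodes in total. The available ball has radius at least $b_{i+1}\tau$.

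This ball contains a cube of side $4s_ib_i\tau$, and hence $s_i^n$ disjoint open cubes of side $4b_i\tau$. Discard the one containing $x^l$, if there is one. A remaining cube with center $c$ contains the $b_i$ disjoint open shells

$$\{x:\nu\tau<\|x-c\|<(\nu+1)\tau\},\qquad \nu=b_i,\dots,2b_i-1 .$$

By (6) there are more than $q$ shells altogether, so one of them contains no recorded node. Add an $\varepsilon$-wall on this shell. Its inner ball has radius at least $b_i\tau$ and becomes the available ball.

No value at a recorded node has changed, so all recorded solutions are still solutions. The point $x^l$ lies outside the new ridge. By Lemma 2.3 we can record a further solution whose $x$-part $x^{l+1}$ lies inside it.

At the end, the ridge of stage $l$ separates $x^l$ from $x^{l+1},\dots,x^{N+1}$. □

The lower bounds now follow.

**Theorem 2.1.** *Let $n\ge1$, $L\ge1$ and $0<\varepsilon<1/(4n)$, and let (3) be a bounded $k$-node equation of accuracy $\varepsilon$.*

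*(i) If Condition 2.1 holds, and in particular if $S(f)$ is a single point for every $f\in Q_L$, then*

$$k>\left(\frac{L}{96n^2\varepsilon}\right)^n .$$

*(ii) If Condition 2.2 holds and $S(f)$ has at most $N$ connected components for every $C^\infty$ mapping $f\in Q_L$, then*

$$k>\frac1N\left(\frac{L}{16n(6n)^N\varepsilon}\right)^{\gamma_N}.$$

*Proof.* Take $N=1$ in case (i). Start from a test mapping $g_{A^*,\psi_0}$ with a $C^\infty$ profile, and let $A=A^*$. If the asserted inequality fails, then (5) holds with $a=1/(4n)$. Lemma 2.4 gives a $C^\infty$ test mapping $f$ for which $S(f)$ has at least $N+1$ components, contrary to the hypothesis. □

The proof uses test mappings only. The theorem therefore remains true if $Q_L$ is restricted to mappings satisfying the properness conditions of [14]. Under Condition 2.2, one mapping can be made to serve for infinitely many parameter values.

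**Corollary 2.1.** *For each $\mu\in(0,1)$, let a bounded $k(\mu)$-node equation satisfying Condition 2.2 be given, with sets $S_\mu(f)$ and accuracy $\varepsilon(\mu)>0$. Suppose that $\varepsilon(\mu)\to0$ and $k(\mu)=o(\varepsilon(\mu)^{-n})$ as $\mu\to1$. Then there are a mapping $f\in Q_L$, with $x^Tf(x)\to\infty$ as $\|x\|\to\infty$, and a sequence $\mu_j\to1$ such that every $S_{\mu_j}(f)$ is disconnected. If $k(\mu)$ is bounded, they can be chosen so that $S_{\mu_j}(f)$ has more than $j$ components.*

*Proof.* Start with any test mapping. In round $j$, choose a ball $A$ inside the current innermost ball that contains no node recorded in earlier rounds. Take $N=1$, or $N=j$ if $k(\mu)$ is bounded. Choose $\mu_j>1-1/j$ so that $\varepsilon(\mu_j)<1/(4n)$ and (5) holds. Apply Lemma 2.4 and record the $N+1$ solutions.

The walls have disjoint shells, and those of round $j$ have height at most $2\varepsilon(\mu_j)$. The mappings therefore converge uniformly. The limit $f$ is quasi-monotone and $L$-Lipschitz, and it equals the initial mapping outside $A^*$. Hence $f\in Q_L$, and $f$ has the stated growth. Later rounds change no value at the nodes or on the ridges of round $j$. The solutions of that round thus persist and remain separated. □

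**Corollary 2.2.** *For every $n\ge1$ and $(x^0,y^0)>0$, there is a Lipschitz mapping satisfying all hypotheses of [14, Theorem 3.1] for which the number of components of $\mathcal T(\mu)$ is unbounded as $\mu\to1$.*

*Proof.* Write $y=\mu f(z)+(1-\mu)y^0$. By [14, Lemma 2.3], system (1) with $(x,y)>0$ is equivalent to the square one-node equation

$$z=x,\qquad x_i+y_i-\sqrt{x_i^2+y_i^2+2(1-\mu)x_i^0y_i^0}=0\quad(i=1,\dots,n).$$

Let $f\in Q_L$, and let $x$ be a solution. If $f(u)^T(x-u)\le0$, then $e^Tx\le1$ by (2). Otherwise, quasi-monotonicity and (1) give

$$0\le\mu f(x)^T(x-u)\le(1-\mu)(y^0)^T(x^0+u-x).$$

The solutions are therefore bounded independently of $f$ and $\mu$. At $\mu=0$ the only solution is $x=z=x^0$, and the Jacobian there is nonsingular. Lemma 2.1 now yields Condition 2.2.

Finally, with $t=(1-\mu)/\mu$, system (1) gives

$$-ty_i^0\le\min\{x_i,f_i(x)\}\le\sqrt{tx_i^0y_i^0}.$$

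The accuracy thus tends to zero as $\mu\to1$, and Corollary 2.1 applies. □

## 3. A homotopy attaining the lower bound

We now show that the exponent in Theorem 2.1(i) is optimal for $n\ge2$. We first define a sequence of shrinking balls whose final center has small residual. We then express this sequence by a system with few nodes.

Fix $f\in Q_L$, and note that $r$ is $2L$-Lipschitz. For a nonempty compact convex set $C$, let VI($C$) be the problem of finding $z\in C$ with $f(z)^T(x-z)\ge0$ for all $x\in C$. It is equivalent to $z=\Pi_C(z-f(z))$, and it has a solution by Brouwer's theorem. For $B=B(p,\delta)$, put $\pi_B(x)=\|x-p\|^2-\delta^2$.

**Definition 3.1.** Let $\pi$ be a convex combination of functions $\pi_B$. A point $y\in K$ is a *contact* of $\pi$ if $r(y)>0$, $\pi(y)=0$, and there is an $\alpha>0$ such that $(f(y)+\alpha\nabla\pi(y))^T(x-y)\ge0$ for all $x\in K$. A contact of $\pi_B$ is also called a contact of $B$.

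Since $\pi(x)=\nabla\pi(y)^T(x-y)+\|x-y\|^2$, the last requirement reads

$$f(y)^T(x-y)\ge\alpha\big(\|x-y\|^2-\pi(x)\big)\qquad\text{for all }x\in K.\tag{7}$$

Below, balls denoted by $B$ or $B'$ have positive radius and center in $K$.

**Lemma 3.1.** *(i) If $y,y'$ are contacts of $\pi,\pi'$, then $\|y-y'\|^2\le\max\{\pi(y'),\pi'(y)\}$. In particular, a ball has at most one contact.*

*(ii) A point $y$ is a contact of $B$ if and only if it solves VI($K\cap B$) and $r(y)>0$.*

*(iii) Let $D$ be a ball whose interior meets $K\cap B$, and suppose $r>0$ on $D$. Then VI($K\cap B\cap D$) has exactly one solution $z$. It is a contact of $(1-\lambda)\pi_B+\lambda\pi_D$ for some $\lambda\in[0,1]$ with $\lambda\pi_D(z)=0$.*

*Proof.* If (i) failed, (7) would give both $f(y)^T(y'-y)>0$ and $f(y')^T(y-y')>0$.

In (iii), take a point of $K\cap B$ interior to $D$ and move it slightly toward the center of $B$. This gives a point of $K$ interior to both balls, so Slater's condition holds. A solution $z$ minimizes the linear function $x\mapsto f(z)^Tx$ on $K\cap B\cap D$. Hence there are $a,b\ge0$ with $a\pi_B(z)=b\pi_D(z)=0$ and

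$$(f(z)+a\nabla\pi_B(z)+b\nabla\pi_D(z))^T(x-z)\ge0\qquad\text{for all }x\in K .$$

Since $r(z)>0$, we have $a+b>0$. Take $\alpha=a+b$ and $\lambda=b/(a+b)$. All the functions $(1-\lambda)\pi_B+\lambda\pi_D$ are nonpositive on $B\cap D$, so (i) gives uniqueness.

The same multiplier argument without $D$ proves the "if" part of (ii). The converse follows from (7). □

**Lemma 3.2.** *Let $y$ be the contact of $B$, and let $s>0$. If $r>0$ and $|\pi_B-\pi_{B'}|<s^2$ on $B(y,s)$, then $B'$ has a contact at distance less than $s$ from $y$.*

*Proof.* Let $D=B(y,s)$. Since $\pi_{B'}(y)<s^2$, the segment from $y$ to the center of $B'$ meets $B'$ in the interior of $D$. Apply Lemma 3.1(iii) to $B'$ and $D$ to obtain $z$ and $\lambda$. By Lemma 3.1(i),

$$\|z-y\|^2\le\max\{\pi_B(z),\ (1-\lambda)\pi_{B'}(y)-\lambda s^2\}<s^2 .$$

Thus $\pi_D(z)<0$, so $\lambda=0$. □

Fix $x^0\in K$ and $\mu\in[0,1)$. Put

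$$\delta_0=\|x^0\|+2,\qquad M=\frac1{1-\mu},\qquad \rho=\frac{\delta_0}M,\qquad \omega=2L\rho,$$

$$\delta_j^2=\max\{\rho^2,\ \delta_0^2-j\rho^2/5\},\qquad J=\lceil5(M^2-1)\rceil .$$

Then $\delta_j=\rho$ for $j\ge J$, and $r$ changes by at most $\omega$ over a distance $\rho$.

Let $\chi(t)=\min\{1,[t/\omega-12]_+\}$. For a ball $B$ with center $p$, set $h(B)=\chi(r(y))(y-p)$ if $B$ has a contact $y$, and $h(B)=0$ otherwise. Define

$$p_0=x^0,\qquad B_j=B(p_j,\delta_j),\qquad p_{j+1}=p_j+\Big(1-\frac{\delta_{j+1}}{\delta_j}\Big)h(B_j),\qquad x(\mu)=p_J.\tag{8}$$

The centers lie in $K$, and $\|p_{j+1}-p_j\|\le\delta_j-\delta_{j+1}$, so the balls are nested. Write $\pi_j=\pi_{B_j}$. For $i\le j$ and $\|x-p_i\|\le\delta_i+\rho$, we have

$$\big|\,\|x-p_j\|^2-\|x-p_i\|^2\big|\le(\delta_i-\delta_j)(3\delta_i-\delta_j+2\rho)\le3(\delta_i^2-\delta_j^2).$$

Consequently,

$$|\pi_j-\pi_i|\le\tfrac45(j-i)\rho^2\qquad\text{on }B(p_i,\delta_i+\rho).\tag{9}$$

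**Lemma 3.3.** *The point $x(\mu)$ depends continuously on $\mu\in[0,1)$. Moreover, $x(0)=x^0$ and $r(x(\mu))\le15\omega$.*

*Proof.* Let $m_j$ be the residual of the contact of $B_j$, or $0$ if there is none. Suppose $B_0$ had a contact $y$. Then $\|y\|\ge2$, so (2) gives $f(u)^T(y-u)>0$. Since $u$ is interior to $B_0$, (7) gives $f(y)^T(u-y)>0$. This contradicts quasi-monotonicity, so $m_0=0$.

We prove by induction that $m_j\le14\omega$. If $m_j\ge13\omega$, then $B_{j+1}$ is obtained by contracting $B_j$ about its contact. This point is also the contact of $B_{j+1}$, so $m_{j+1}=m_j$. If $m_j<13\omega$, then $m_{j+1}>14\omega$ is impossible. Indeed, (9) and Lemma 3.2 with $s=\rho$ would give a contact of $B_j$ with residual above $13\omega$.

By Lemma 3.1(ii), a solution of VI($K\cap B_J$) has residual at most $14\omega$. It lies within $\rho$ of $p_J$, so $r(p_J)\le15\omega$.

Finally, $h$ is jointly continuous in the center, the radius and $\omega$. If $B$ has a contact, this follows from Lemma 3.2 with $s$ small. If $B$ has none, the same lemma with $s=\omega/(4L)$ shows that nearby balls have no contact of residual at least $\omega$, so $h$ vanishes nearby. Since $p_j=p_J$ for all $j\ge J$, the function $x(\mu)$ is locally a finite composition of continuous functions. For $\mu=0$ we have $J=0$. □

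The recursion has $O(M^2)$ steps, and searching a whole sphere for a contact at every step would take too many nodes. We instead locate the contacts approximately for long blocks of steps, and refine these locations for shorter blocks.

**Definition 3.2.** (a) A *probe* of $B$ at $w\in K\cap B$ is the solution $z$ of

$$z=\Pi_{K\cap B\cap D}(z-f(z)),\qquad D=B\big(w,\min\{4\rho,\ r(w)/(4L)\}\big).\tag{10}$$

(b) A *target* of step $j$ is a contact $y$ of $B_j$ with $r(y)>12\omega$.

(c) A *block* is a set $I=\{i,\dots,i+T-1\}$, where $T\in\{1,2,4,\dots\}$, $T$ divides $i$, and $0\le i<J$. Its *parent* is the block of length $2T$ that contains it. A *locator* of $I$ is a point of $K\cap B_i$ within distance $3T\rho$ of every target of every step in $I$.

A probe is unique. If $r(w)=0$, then $D=\{w\}$. Otherwise $r\ge r(w)/2$ on $D$, and Lemma 3.1(iii) applies. A probe uses the two nodes $w$ and $z$, and $D$ has radius $4\rho$ whenever $r(w)\ge8\omega$.

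If $T\rho\ge\delta_i$, then $p_i$ is a locator of $I$. Suppose now that $T\rho<\delta_i$, and let $c'$ be a locator of the parent. Let $B'$ be the ball with $\pi_{B'}=\pi_i+\frac45T\rho^2$. Since $T\rho^2<\rho\delta_i\le\delta_i^2$, its radius $\delta'$ is positive. Using also (9), we obtain

$$\delta_i-\rho<\delta'<\delta_i,\qquad B'\subseteq B_j\subseteq B_i\quad(j\in I).\tag{11}$$

Fix a set $G_T$ of $O(T^{n-1})$ vectors such that every vector of length $6T\rho$ is within $\rho$ of one of them. For $g\in G_T$, let $z_g$ be the probe of $B'$ at $w_g=\Pi_{K\cap B'}(c'+g)$. Define

$$\sigma_g=\max\{\|x-z_g\|:\ x\in K\cap B_i,\ f(z_g)^T(x-z_g)\le0\},$$

$$\theta_g=\min\Big\{1,\frac{r(z_g)}\omega\Big\}\Big[3-\frac{\sigma_g}{T\rho}\Big]_+,\qquad c=p_i+\frac{\sum_g\theta_g(z_g-p_i)}{\max\{1,\sum_g\theta_g\}}.\tag{12}$$

**Lemma 3.4.** *The point $c$ in (12) is a locator of $I$.*

*Proof.* By convexity, $c\in K\cap B_i$. Let $y$ be a target of a step $j\in I$. Each $z_g$ lies in $K\cap B_j$. If $z_g\ne y$, then (7) gives $f(y)^T(z_g-y)>0$. By quasi-monotonicity,

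$$f(z_g)^T(y-z_g)\le0\qquad\text{for every }g\in G_T.\tag{13}$$

Thus $\|y-z_g\|\le\sigma_g$, and this is less than $3T\rho$ whenever $\theta_g>0$. It suffices to find one $g$ with $\theta_g\ge1$, since $c$ is then a convex combination of such points $z_g$.

By (11), the segment from $p_i$ to $y$ meets $\partial B'$ at a point $\bar y\in K$ with $\|\bar y-y\|<\rho$. Since $\|y-c'\|\le6T\rho$, the ray from $y$ in the direction $y-p_i$ contains a point $\xi$ with $\|\xi-c'\|=6T\rho$. The projection of $\xi$ onto $B'$, and hence onto $K\cap B'$, is $\bar y$. Choose $g$ with $\|c'+g-\xi\|\le\rho$. Projections are nonexpansive, so $\|w_g-y\|\le2\rho$.

It follows that $r(w_g)>10\omega$. Hence the probe uses $D=B(w_g,4\rho)$, and $r(z_g)\ge\omega$. By Lemma 3.1(iii), $z_g$ is a contact of $(1-\lambda)\pi_{B'}+\lambda\pi_D$ for some $\lambda$. By (7), every $x$ admitted in the definition of $\sigma_g$ satisfies

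$$\|x-z_g\|^2\le(1-\lambda)T\rho^2+\lambda\pi_D(x).\tag{14}$$

By (13) we may take $x=y$. Since $\pi_D(y)\le-12\rho^2$, we get $\lambda<1$ and $\lambda/(1-\lambda)\le T/12$.

For a general admitted $x$, put $s=\|x-z_g\|$. Then $\pi_D(x)\le s^2+8\rho s$, and (14) gives

$$s^2\le T\rho^2+\tfrac23T\rho s .$$

Hence $s\le2T\rho$. Thus $\sigma_g\le2T\rho$ and $\theta_g\ge1$. □

**Lemma 3.5.** *Let $c$ be a locator of the block $\{j\}$, and let $z$ be the probe of $B_j$ at $c$. Then*

$$h(B_j)=\chi(r(z))\,\min\big\{1,[4-\|z-c\|/\rho]_+\big\}\,(z-p_j).\tag{15}$$

*Proof.* Suppose step $j$ has a target $y$. Then $\|y-c\|\le3\rho$ and $r(c)>9\omega$, so the probe uses $D=B(c,4\rho)$. The point $y$ lies in $D$ and solves VI($K\cap B_j$). Hence $z=y$, and (15) holds.

If there is no target, then $h(B_j)=0$. Were the right side of (15) nonzero, we would have $r(z)>12\omega$ and $\|z-c\|<4\rho$. Then $r(c)>8\omega$, so $z$ would be interior to $D=B(c,4\rho)$. By Lemma 3.1(iii), $z$ would be a contact of $B_j$, and therefore a target. □

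These lemmas combine to give the required system.

**Theorem 3.1.** *Let $n\ge2$, $L\ge1$ and $x^0\ge0$. For each $\mu\in(0,1)$, there is a bounded square equation (3) of degree one and accuracy $30L(\|x^0\|+2)(1-\mu)$ that has exactly one solution $\zeta$ for every $f\in Q_L$. The $x$-part of this solution is continuous in $\mu$ and tends to $x^0$ as $\mu\to0$. The number of nodes is at most*

$$C_n(1-\mu)^{-n}\quad\text{if }n\ge3,\qquad C_2(1-\mu)^{-2}\log\frac2{1-\mu}\quad\text{if }n=2,$$

*where $C_n$ depends only on $n$.*

*Proof.* We introduce unknowns in order, each with its own equation. For $i=0,\dots,J-1$, do the following.

1. Treat the blocks that start at $i$ and satisfy $T\rho<\delta_i$, in order of decreasing length. For each, introduce the points $w_g$, the probes $z_g$, and the locator (12). All other blocks starting at $i$ use the locator $p_i$.
2. Introduce the probe of $B_i$ at the locator of $\{i\}$.
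3. Introduce $p_{i+1}$ by (8), with $h(B_i)$ replaced by the right side of (15).

The last equation is $x=p_J$. The nodes are the points $w$ and $z$ of all the probes, and $f$ occurs only through its values there.

*Uniqueness.* Each equation either gives its unknown explicitly in terms of earlier ones or is a probe equation (10). By induction, using Lemmas 3.4 and 3.5, there is exactly one solution, and its centers are those of (8). All its unknowns lie in $B_0$. Lemma 3.3 gives the accuracy and the assertions about $\mu$.

*Continuity of the equations.* Regard the values of $f$ at the nodes as free vectors. We use the standard fact that compact sets defined within $K$ by continuously varying convex inequalities vary continuously in the Hausdorff metric wherever Slater's condition holds. The projections onto them then vary continuously as well.

This applies to $K\cap B$ when the center of $B$ lies in $K$. It applies to the set in (10) when $w\in K\cap B$ and $D$ has positive radius. When that radius tends to zero, the set shrinks to $\{w\}$.

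It also applies to the set defining $\sigma_g$ when $z_g\in K\cap B'$ and $r(z_g)>0$. Indeed, $z_g$ is then interior to $B_i$ and does not minimize $x\mapsto f(z_g)^Tx$ on $K$. Where $r(z_g)=0$, the weight $\theta_g$ is continuous because its first factor vanishes and its second is bounded.

Thus each right side is continuous on a closed set of arguments, described by the above restrictions on the earlier unknowns. Extend it continuously to all arguments by Tietze's theorem, and compose it with $\Pi_{B_0}$. The earlier equations enforce these restrictions, so the inductive proof of uniqueness is unaffected. The system now has the form

$$\zeta-\Psi(\zeta,f(z^1),\dots,f(z^k))=0,$$

where $\Psi$ is continuous, bounded and independent of $f$. It is therefore a bounded equation. Scaling $\Psi$ to zero shows that its degree on large balls is one.

*Number of nodes.* Step 2 uses at most $2J\le10M^2$ nodes in total. A block treated in step 1 has length $T<M$ and uses $O(T^{n-1})$ nodes. There are at most $\lceil J/T\rceil\le6M^2/T$ blocks of length $T$. The total is

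$$O\Big(M^2+M^2\sum_{T=2^\ell<M}T^{n-2}\Big).$$

This is $O(M^n)$ for $n\ge3$ and $O(M^2\log(2M))$ for $n=2$. □

Taking $x^0=0$ and $1-\mu=\varepsilon/(60L)$, and comparing with Theorem 2.1(i), we obtain the exact order.

**Corollary 3.1.** *Let $n\ge3$, $L\ge1$ and $0<\varepsilon<1/(4n)$. Let $k^*$ be the least number of nodes of a bounded equation of accuracy $\varepsilon$ for which $S(f)$ is a single point for every $f\in Q_L$. Then*

$$(96n^2)^{-n}(L/\varepsilon)^n<k^*\le C'_n(L/\varepsilon)^n ,$$

*where $C_n'$ depends only on $n$. The same bounds hold if $S(f)$ is only required to be nonempty and connected, or if the equation is required to be square with exactly one solution.*

## 4. Conclusions

The nonemptiness and boundedness results of [14] cannot be strengthened to single-valuedness. Nor can single-valuedness on $Q_L$ be obtained from any other bounded continuous homotopy with a fixed number of nodes whose residual tends to zero uniformly on $Q_L$. For fixed $n\ge3$, the number of nodes needed for accuracy $\varepsilon$ is of exact order $(L/\varepsilon)^n$. The construction in Section 3 serves to show that this order is attained and is not proposed as a practical method. The lower bounds do not apply to algorithms that branch discontinuously.

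We have not decided whether the logarithmic factor for $n=2$ is necessary, or whether the exponent $\gamma_N$ is sharp for $N\ge2$.
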